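\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\def\sE{\mathsf{E}}
\def\sP{\mathsf{P}}
\def\cU{\mathcal{U}}
\def\cG{\mathcal{G}}
\def\cL{\mathcal{L}}
\def\Va{\bar{V}}
\def\ba{\bar{a}}
\def\bh{\bar{h}}
\def\ha{\hat{a}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}

\begin{document}

\begin{frontmatter}
\title{Sunset clauses for fiscal stimulus: optimal scheduled lending to an unmonitored Radner--Shepp firm is finite}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ernst, Imerman, Shepp and Zhou showed that a government should lend forever, at the largest possible rate, to a profitable firm with Brownian cash flow, provided that it can dictate the dividends. We study a government that observes neither reserves nor dividends. It commits to a deterministic lending schedule with a bounded rate, the firm maximizes its own dividends, and welfare is dividends less the cost of the loans. We prove that there is a finite amount $M$ such that every schedule whose undiscounted total exceeds $M$ is strictly improved, for every initial reserve, by ending it once $M$ has been lent. Optimal schedules exist, and they strictly beat laissez-faire when public funds carry no extra cost. In the limit of a small cap on the lending rate we solve the problem: lend at the full rate until an explicit total has been reached. We also prove the conjecture of Ernst et al.\ that loans delay the bankruptcy of a compliant firm.
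\end{abstract}

\begin{keyword}
Dividend problem \sep Radner--Shepp model \sep fiscal stimulus \sep moral hazard \sep Stackelberg game \sep free boundary

\MSC[2020] Primary: 93E20, 91A65 \sep Secondary: 60J60, 35R35
\end{keyword}
\end{frontmatter}

\section{Introduction}

This paper asks how a government should lend to firms whose conduct it can neither see nor dictate. \citet{eisz} placed the dispute between Democrats and Republicans over fiscal stimulus in the dividend model of \citet{rs}, and reached a divided verdict. If the firm pays dividends as the government wishes, it is best to lend at the largest possible rate for as long as the firm lives. If the firm is ``greedy'' and maximizes its own dividends, the same loans can, in their numerical examples, be worse than none. They concluded that stimulus needs oversight. Their leading question, how much the government should inject, was thus left open in the case that a skeptic cares about.

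We keep their description of the firm. It has initial reserve $x>0$, profit rate $\mu>0$ and riskiness $\sigma>0$, and the interest rate is $r>0$. Let $W$ be a Wiener process on a filtered probability space. If the government lends at rate $u(t)$ and $Z(t)$ denotes cumulative dividends, the reserve is
\begin{equation}\label{eq:X}
X(t)=x+\int_0^t(\mu+u(s))\,ds+\sigma W(t)-Z(t)
\end{equation}
until the bankruptcy time $\tau=\inf\{t: X(t)\le 0\}$. The two controls now belong to different parties.
\begin{enumerate}
\item[(A1)] At time zero the government commits to a \emph{program}, that is, a deterministic measurable function $u:[0,\infty)\to[0,c]$, where $c>0$ is a given cap. The set of programs is denoted by $\cU_c$.
\item[(A2)] The process $Z$ is adapted, nondecreasing and c\`adl\`ag, with $Z(0-)=0$ and $\Delta Z(t)\le X(t-)$.
\item[(A3)] Knowing $u$, the firm chooses $Z$ to attain
\[
D(x;u)=\sup_Z\sE_x\int_{0-}^{\tau}e^{-rt}\,dZ(t).
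\]
\end{enumerate}
Under (A1), the only fact about the firm's history that the government uses is whether the firm still exists. Under (A3), the firm ignores the cost of the loans. Its optimal policy turns out to be unique, so we may define the welfare of a program by
\begin{equation}\label{eq:J}
J(x;u)=D(x;u)-\beta\,C(x;u),\qquad C(x;u)=\sE_x\int_0^{\tau}e^{-rt}u(t)\,dt,
\end{equation}
where $\tau$ results from that policy. Here $\beta\ge1$ is the social cost of a public dollar. For $\beta=1$ and $u\equiv c$, \eqref{eq:J} is the net value of the greedy firm in \citet{eisz}. We maximize $J$ over $\cU_c$.

The answer differs in kind from the answer under oversight. No permanent program is optimal. There is a constant $M$, independent of $x$ and $\beta$, such that any program with $\int_0^\infty u\,dt>M$ is strictly improved by a \emph{sunset clause} ending it once $M$ has been lent (Theorem~\ref{th:sunset}). The integral here is not discounted. Yet for $\beta=1$ the best program strictly beats laissez-faire, so stimulus does not need oversight in order to help (Theorem~\ref{th:exist}). As $c\downarrow0$, optimal programs approach the rule of lending at the full rate up to an explicit total $M^*$ (Theorem~\ref{th:size}).

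The intuition is as follows. A dollar promised for date $t$ gives the firm a reason to survive until $t$. The firm therefore holds more cash, lives longer, and collects more of the loans scheduled \emph{before} $t$. Per dollar actually delivered, the direct benefit is bounded, whereas this side effect is of order $\int_0^tu\,ds$. Proposition~\ref{prop:marg} makes this precise.

Section~\ref{sec:prelim} collects facts about the model without loans and reviews earlier work. Section~\ref{sec:main} computes the marginal value of a loan and deduces the sunset theorem. Section~\ref{sec:size} finds the optimal size of the stimulus. Section~\ref{sec:disc} discusses the results and settles a conjecture of \citet{eisz}. The technical proofs are in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Radner--Shepp model and its survivors}

Let $u\equiv0$ and $\Va(x)=D(x;0)=J(x;0)$. It is optimal to reflect the reserve at
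\[
\ba=\frac{2}{\gamma_+-\gamma_-}\log\Big|\frac{\gamma_-}{\gamma_+}\Big|,\qquad
\gamma_\pm=\frac{-\mu\pm\sqrt{\mu^2+2r\sigma^2}}{\sigma^2};
\]
see \citet{js}, \citet{rs}, \citet{at} and \citet{dr}. The function $\Va$ is concave and $C^2$, with $\Va(0)=0$. On $[0,\ba)$ it satisfies $\Va'>1$ and $\frac{\sigma^2}{2}\Va''+\mu\Va'=r\Va$, while $\Va'=1$ on $[\ba,\infty)$. Put $m=\Va'(0)>1$. Since $\Va'$ solves the same equation and $\Va''(\ba)=0$, the process $e^{-rt}\Va'(X(t))$ is a martingale up to $\tau$. Hence
\begin{equation}\label{eq:laplace}
\sE_x\,e^{-r\tau}=\Va'(x)/m .
\end{equation}

Let $\lambda>0$ be the smallest eigenvalue, and $\varphi$ the corresponding eigenfunction, of the problem
\begin{equation}\label{eq:eig}
\frac{\sigma^2}{2}\varphi''+\mu\varphi'=-\lambda\varphi,\qquad \varphi(0)=\varphi'(\ba)=0,
\end{equation}
normalized by $\varphi(\ba)=1$. The probability density $\pi(y)\propto e^{2\mu y/\sigma^2}\varphi(y)$ on $[0,\ba]$ is quasi-stationary, and if $X(0)$ has density $\pi$ then $\tau$ is exponential with rate $\lambda$. Define
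\begin{equation}\label{eq:const}
\bh=\int_0^{\ba}\Va'\pi\,dy=\frac{m\lambda}{r+\lambda}>1,\qquad
\kappa=\frac{\lambda\,\pi(\ba)}{\int_0^{\ba}\varphi\pi\,dy},
\end{equation}
where the second expression for $\bh$ comes from \eqref{eq:laplace}. Thus $\bh$ is the mean value of a dollar to a long-time survivor. The constant $\kappa$ will measure how much the failure rate falls when the barrier is raised.

\subsection{Literature review}

The closest work is \citet{eisz}. In their control problem one decision maker chooses both loans and dividends, and their greedy firm faces only constant programs. A single decision maker is also the norm in the literature on capital injections, from \citet{lz} to the finite-horizon problem of \citet{xxz}. Time-dependent dividend barriers were obtained, for constant drift and a finite horizon, by \citet{gr} and \citet{de}. We borrow from the latter the idea of treating the marginal value of cash as an optimal stopping problem with a Robin condition at zero. Here the drift is only measurable in time, and the barrier need not be monotone. We handle it by penalization and by comparison of translates, which are standard for obstacle problems \citep{fr}; see \citet{ds} for another route to Lipschitz boundaries.

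Theorem~\ref{th:sunset} is a relative of the results of \citet{ju} and \citet{ch} on long-run capital taxation, which also rest on the anticipated effects of distant policy. \citet{sw} showed that those conclusions can fail when convergence to an interior steady state is not assumed. We assume no such convergence. Front-loaded support appears in other models of moral hazard or financial frictions \citep{shw,im}. Subsidies with a limited duration are studied by \citet{rk}, and a Stackelberg subsidy game by \citet{sz}. We know of no earlier work that optimizes a lending schedule against a dividend-maximizing firm. Our use of the symmetry of cross-derivatives is modelled on the use of Slutsky symmetry in the theory of optimal taxation.

\section{Calculation of the marginal value of a loan}\label{sec:main}

We first describe the firm's response. Let $v(t,y)$ be its value when it holds $y$ at date $t$. We give $\cU_c$ the weak$^*$ topology of $L^\infty$, in which it is compact and metrizable.

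\begin{proposition}\label{prop:firm}
For each $u\in\cU_c$ there is a Lipschitz function $b$, bounded away from $0$ and $\infty$, such that the unique optimal policy up to bankruptcy is
\begin{equation}\label{eq:Z}
Z(t)=\sup_{0\le s\le t}\Big(x+\int_0^s(\mu+u(s'))\,ds'+\sigma W(s)-b(s)\Big)^+ .
\end{equation}
The marginal value of cash $w=v_y$ is continuous, and $J$ is continuous on $[0,\infty)\times\cU_c$.
\end{proposition}

\begin{proof}
See Section~\ref{sec:firm}.
\end{proof}

Our main result is the following.

\begin{theorem}[sunset]\label{th:sunset}
Assume (A1)--(A3). There is a finite $M=M(\mu,\sigma,r,c)$, locally bounded on $(0,\infty)^4$, with the following property. If $u\in\cU_c$ and $T$ satisfy $\int_0^Tu\,dt\ge M$ and $\int_T^\infty u\,dt>0$, then
\[
J(x;u\one_{[0,T]})>J(x;u)\qquad\text{for all } x>0 \text{ and all } \beta\ge1 .
\]
\end{theorem}

The proof rests on a formula for the effect of an arbitrary change of program. With the firm following \eqref{eq:Z}, let
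\[
S(t;u)=\sP_x(\tau>t),\quad h(t;u)=\sE_x[w(t,X(t))\mid\tau>t],\quad A(t;u)=\int_0^tu\,ds .
\]

\begin{proposition}\label{prop:marg}
Let $c\le\bar c$, $x>0$ and $u_0,u_1\in\cU_c$. Put $\eta=u_1-u_0$ and $u_\alpha=u_0+\alpha\eta$. There is a measurable function $R(t,\alpha)$ such that
\begin{equation}\label{eq:marg}
\begin{split}
J(x;u_1)&-J(x;u_0)\\
&=\int_0^1\!\!\int_0^\infty e^{-rt}\eta(t)S(t;u_\alpha)\big[h(t;u_\alpha)-\beta-\beta R(t,\alpha)\big]dt\,d\alpha .
\end{split}
\end{equation}
With $h=h(t;u_\alpha)$ and $A=A(t;u_\alpha)$, the following hold.
\begin{enumerate}
\item[(i)] There are $k,K>0$, depending only on $(\mu,\sigma,r,\bar c)$ and locally uniform in these, such that
\[
1\le h\le K,\qquad kA-Kc\le R\le K(A+c).
\]
\item[(ii)] For every $\eps>0$ there are $c_0,t_0>0$, depending only on $(\eps,\mu,\sigma,r)$, such that for $c\le c_0$ and $t\ge t_0$,
\[
|h-\bh|\le\eps,\qquad \Big|R-\frac{\kappa\bh}{rm}A\Big|\le\eps(1+A).
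\]
\end{enumerate}
\end{proposition}

\begin{proof}
See Section~\ref{sec:marg}.
\end{proof}

The three terms in the bracket in \eqref{eq:marg} are the value of a dollar to the firm, its direct cost, and its effect on the cost of all the other loans.

\begin{proof}[Proof of Theorem~\ref{th:sunset}]
Take $M=K(1+c)/k$, $u_0=u\one_{[0,T]}$ and $u_1=u$. Then $\eta\ge0$ vanishes on $[0,T]$ and is not a.e.\ zero. For $t>T$ we have $A(t;u_\alpha)\ge M$, and so $R\ge K$. The bracket in \eqref{eq:marg} is then at most $K-\beta-\beta K<0$. Since $S>0$, the claim follows.
\end{proof}

\begin{theorem}\label{th:exist}
For all $x>0$, $c>0$ and $\beta\ge1$, the maximum of $J(x;\cdot)$ over $\cU_c$ is attained, and every maximizer satisfies $\int_0^\infty u\,dt\le M$. If $\beta=1$, the maximum is strictly larger than $\Va(x)$.
\end{theorem}

\begin{proof}
Existence follows from Proposition~\ref{prop:firm} and compactness, and the bound from Theorem~\ref{th:sunset}. Now apply Proposition~\ref{prop:marg} to $u_0=0$ and $u_1=\eps u$, with cap $\eps c$. Then $|R|\le K\eps c(1+t)$. Since $S$ and $Sh$ are continuous in the program (Lemma~\ref{lm:firm}), dominated convergence gives
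\begin{equation}\label{eq:first}
\lim_{\eps\downarrow0}\frac{J(x;\eps u)-\Va(x)}{\eps}=\int_0^\infty e^{-rt}u(t)S(t;0)\,[h(t;0)-\beta]\,dt .
\end{equation}
We have $h(t;0)>1$ for $t>0$, because $\Va'>1$ below $\ba$. So for $\beta=1$ the limit is positive whenever $u\ne0$.
\end{proof}

\section{Choice of the size of the stimulus}\label{sec:size}

When the cap is small we can say how much should be injected, and when. With the constants \eqref{eq:const}, define
\begin{equation}\label{eq:Mstar}
M^*=\frac{rm}{\kappa}\Big(\frac1\beta-\frac1{\bh}\Big)^+=\frac r\kappa\Big(\frac m\beta-1-\frac r\lambda\Big)^+ .
\end{equation}

\begin{theorem}\label{th:size}
Fix $\beta\ge1$ and $\eps>0$. There are $c_0,t_0>0$ such that, for all $c\le c_0$ and $x>0$, every maximizer $u$ of $J(x;\cdot)$ over $\cU_c$ satisfies
\[
\Big|\int_0^\infty u\,dt-M^*\Big|\le\eps
\qquad\text{and}\qquad
u=c\ \text{ a.e.\ on }\Big[t_0,\frac{M^*-\eps}{c}\Big].
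\]
In particular, $\|u-c\one_{[0,M^*/c]}\|_{L^1}\to0$ as $c\downarrow0$, uniformly over $x$ and over maximizers.
\end{theorem}

\begin{proof}
Let $M_0=(rm/\kappa)(1/\beta-1/\bh)$, so that $M^*=M_0^+$. Use Proposition~\ref{prop:marg}(ii) with accuracy $\eps'$. For $c\le c_0$ and $t\ge t_0$, the bracket in \eqref{eq:marg} differs from
\[
\bh-\beta-\frac{\beta\kappa\bh}{rm}A=\frac{\beta\kappa\bh}{rm}(M_0-A)
\]
by at most $2\beta\eps'(1+A)$. Choose $\eps'$ so small that the bracket has the strict sign of $M_0-A$ whenever $|A-M_0|\ge\eps/2$. Then reduce $c_0$ so that $c_0t_0\le\eps/2$.

Let $u$ be optimal. If $\int_0^\infty u\,dt>M^*+\eps$, choose $T$ with $A(T;u)=M^*+\eps$. Then $T\ge\eps/c\ge t_0$, and by \eqref{eq:marg} ending the program at $T$ is a strict improvement. This proves the upper bound on the total.

Next let $I=[t_0,(M^*-\eps/2)/c]$. If $I$ is nonempty then $M^*=M_0$, and every program has $A\le ct\le M_0-\eps/2$ on $I$. By \eqref{eq:marg}, raising $u$ to $c$ on $I$ is a strict improvement unless $u=c$ a.e.\ there. Whether or not $I$ is empty, it follows that $\int_0^\infty u\,dt\ge M^*-\eps/2-ct_0\ge M^*-\eps$. The last assertion follows by letting $c\downarrow0$ and then $\eps\downarrow0$.
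\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Analysis of the optimal program}

For the parameters $\mu=0.1$, $\sigma=0.3$ and $r=0.05$ used by \citet{eisz}, one finds $\ba\approx1.20$, $m\approx3.79$, $\lambda\approx0.0221$, $\kappa\approx0.0631$ and $\bh\approx1.164$. For $\beta=1$ this gives $M^*\approx0.42$, a little over four years of expected profit if time is measured in years. The total does not shrink with the cap: a government that must lend more slowly should lend for longer. It falls to zero once a public dollar costs about $1.17$ dollars.

Theorem~\ref{th:sunset} asks little knowledge of the government. One sunset clause raises the welfare generated by every firm in a population, provided that the parameters $(\mu,\sigma)$ range over a compact subset of $(0,\infty)^2$. It does ask for commitment. The clause works through what firms do before it takes effect, and afterwards the government would like to reopen the program.

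\begin{proposition}
Let $\beta=1$, let $u$ be optimal, and let $\nu_t$ be the law of $X(t)$ given $\tau>t$. For every sufficiently large $t$ there is a constant program $u'\in\cU_c$ such that
\[
\int J(y;u')\,\nu_t(dy)>\int J(y;u(t+\cdot))\,\nu_t(dy).
\]
\end{proposition}

\begin{proof}
Suppose the claim fails along $t_n\to\infty$. The laws $\nu_t$ have uniformly bounded support, so we may assume $\nu_{t_n}\to\nu$ weakly. By Lemma~\ref{lm:lin}(a), $\nu$ has positive mean. Since $u$ is integrable, $u(t_n+\cdot)\to0$, and the right-hand side tends to $\int\Va\,d\nu$ by Proposition~\ref{prop:firm}. The quotient in \eqref{eq:first} is bounded uniformly in $x$, so some small constant program $u'$ has $\int J(y;u')\,\nu(dy)>\int\Va\,d\nu$. This $u'$ satisfies the inequality for large $n$, a contradiction.
\end{proof}

\subsection{The lifetime of a compliant firm}

Let $V$ and $\ha$ be the value and barrier in the problem of \citet{eisz}, where the firm borrows at rate $c$ and maximizes dividends net of loans. They conjectured that $g(x)=\sE_xe^{-r\tau}$ decreases with $c$ when $\mu>r$ and $x\le\ba$. The identity behind \eqref{eq:laplace} proves this without either restriction.

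\begin{proposition}
For all $\mu,\sigma,r,x>0$, the quantity $g(x)$ is strictly decreasing in $c\ge0$.
\end{proposition}

\begin{proof}
Let $c_1>c_2$ and $\cL_i=\frac{\sigma^2}{2}\partial_{xx}+(\mu+c_i)\partial_x-r$. We use the following facts from \citet[Theorems~1 and~2, Proposition~2, Lemma~1]{eisz}. Each $V_i$ is concave and $C^2$, with $V_i(0)=0$, $\cL_iV_i=c_i$ on $[0,\ha_i]$ and $V_i'=1$ beyond. Also $\ha_1<\ha_2$, and $V_1>V_2$ on $(0,\infty)$.

As in \eqref{eq:laplace}, $g_i=V_i'/V_i'(0)$. On $(0,\ha_1)$ we have $\cL_2(V_1-V_2)=(c_1-c_2)(1-V_1')\le0$, so Hopf's lemma gives $V_1'(0)>V_2'(0)$. Hence $g_1=1/V_1'(0)<g_2$ on $[\ha_1,\infty)$. On $(0,\ha_1)$ we have $\cL_1(g_2-g_1)=(c_1-c_2)g_2'\le0$, and $g_1(0)=g_2(0)$. The strong maximum principle gives $g_2>g_1$ there as well.
\end{proof}

\subsection{Limits and extensions of the model}

We have proved that optimal programs lend a finite total. We have not proved that they vanish identically after some date, and we have no formula for them when $c$ is fixed. Random programs, and menus from which the firm may choose, lie outside (A1). Finally, \eqref{eq:J} places no value on survival as such. If employment had a separate social value, a permanent subsidy might be warranted, and our theorems do not cover that case.

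\section{Proofs}\label{sec:proofs}

We measure money in units of $\sigma$, so that $\sigma=1$. Let $c\le\bar c$. The letters $k,K$ denote positive constants that may change from line to line. They depend only on $(\mu,r,\bar c)$ and are locally uniform in these. We write $f\asymp g$ for $kg\le f\le Kg$ and $f=O(g)$ for $|f|\le Kg$; in $O_L$ the constant may also depend on $L$. Put
\[
\mu_t=\mu+u(t),\qquad \cG=\partial_t+\tfrac12\partial_{yy}+\mu_t\partial_y ,
\]
and let $Y$ be Brownian motion with drift $\mu_t$. We use It\^o's formula for functions that are locally in the parabolic Sobolev space $W^{2,1}_4$ \citep[Section~2.10]{kr}, and two further standard facts.
\begin{enumerate}
\item[(F1)] Let a Brownian motion with bounded drift start at $d\in(0,\ell]$ and be killed at $0$. It survives for a unit of time with probability at most $Kd$, and reaches $\ell$ within a unit of time with probability at least $kd$. The constants depend only on $\ell$ and the bound on the drift. This follows by comparison with constant drifts.
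\item[(F2)] Let $\pm f_t+a(t)f_{yy}+d(t,y)f_y=\psi$ on a rectangle, with $a$ Lipschitz and bounded away from $0$ and $\infty$, and $d$ bounded. On a smaller rectangle away from the parabolic boundary, the $W^{2,1}_4$ norm of $f$, and hence a H\"older norm of $f$ and $f_y$, is at most a constant times $\|f\|_\infty+\|\psi\|_\infty$ \citep[Section~IV.10 and Lemma~II.3.3]{lsu}. By reflection, this holds up to a side on which $f=0$ or $f_y=0$.
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:firm}}\label{sec:firm}

We treat a firm that bears a fraction $\theta\in[0,1]$ of the cost of its loans:
\begin{equation}\label{eq:vtheta}
v(t,y)=v^\theta(t,y)=\sup_Z\sE_{t,y}\int_{t-}^\tau e^{-r(s-t)}\,[dZ(s)-\theta u(s)\,ds].
\end{equation}
Proposition~\ref{prop:firm} is the case $\theta=0$ of the next lemma.

\begin{lemma}\label{lm:firm}
The derivative $w=v_y$ is continuous on $[0,\infty)^2$, and there is a function $b$ with $k\le b\le K$ and $|b'|\le K$ for which the following hold.
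\begin{enumerate}
\item[(a)] We have $1\le w\le K$ and $-K\le w_y\le0$, with $w_y\le-k$ for $y\le k$. Moreover $w=1$ exactly when $y\ge b(t)$, and almost everywhere
\begin{equation}\label{eq:hjb}
(\cG-r)v=\theta u-r(y-b)^+,\qquad (\cG-r)w=-r\one_{\{w=1\}} .
\end{equation}
\item[(b)] Reflection at $b$ is the unique optimal policy.
\item[(c)] The functions $w$ and $b$ depend continuously on $(u,\theta)$, locally uniformly. Under the optimal policy, $C$, $S(t)$ and $H(t)=\sE_x[w(t,X(t));\tau>t]$ are continuous in $(x,u,\theta)$ for each $t>0$. As $c\downarrow0$, we have $b\to\ba$ and $w\to\Va'$ uniformly in $(t,y,u,\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct a candidate $v$, and identify it with \eqref{eq:vtheta} in Step~4.

\textbf{Step 1: construction.} Choose smooth functions $\mu^n\to\mu+u$ and $f^n\to\theta u$ a.e., with $0\le f^n\le\mu^n\le\mu+\bar c$, such that $\mu^n-f^n\ge\mu$ on $[0,n]$ and both vanish for $t\ge n+1$. Let $\cG^n$ be $\cG$ with drift $\mu^n$. Let $\chi_n$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[1+1/n,\infty)$. Let $w^n$ be the bounded classical solution, backward in time, of
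\[
(\cG^n-r)w^n=-r\chi_n(w^n),\qquad \tfrac12w^n_y+\mu^nw^n=f^n\ \text{ at } y=0,\qquad w^n(n+2,\cdot)=1 .
\]
The function $w^n-1$ solves a linear equation with bounded coefficients, zero terminal data and Robin data $f^n-\mu^n\le0$. Hence $w^n\ge1$, and $w^n\to1$ as $y\to\infty$. It follows that
\begin{equation}\label{eq:robin}
-w^n_y(t,0)=2\big(\mu^nw^n(t,0)-f^n\big)\ge2(\mu^n-f^n)\ge0 .
\end{equation}
Since $(\cG^n-r+r\chi_n'(w^n))w^n_y=0$, the maximum principle gives $0\le-w^n_y\le\sup_t|w^n_y(t,0)|$. Integrating the equation, $v^n=\int_0^yw^n$ satisfies
\[
(\cG^n-r)v^n=f^n-r\int_0^y\chi_n(w^n).
\]

Let $V^*$ be the Radner--Shepp value for the drift $\mu+\bar c$, so that $(\cG^n-r)V^*\le0$. We claim that $v^n\le3V^*$. Otherwise $v^n-3V^*$ has a positive maximum at some $(t,y)$ with $y>0$ and $t<n+2$, and $(\cG^n-r)(v^n-3V^*)<0$ there. But at that point $w^n\ge3$, so $\chi_n(w^n)=0$ on $[0,y]$ and $(\cG^n-r)v^n\ge0$. This is a contradiction. Thus $w^n\le3(V^*)'(0)$, and then $|w^n_y|\le K$ by \eqref{eq:robin}.

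Now $v^n_t$ and $v^n_{yy}$ are locally bounded uniformly in $n$, so the $w^n$ are equicontinuous on compact sets. By (F2) they are locally bounded in $W^{2,1}_4$ on $y>0$. Along a subsequence, $w^n\to w$ and $\chi_n(w^n)\to\chi$ weakly$^*$, with $(\cG-r)w=-r\chi$. Clearly $\chi=0$ on $\{w>1\}$. The derivatives of $w$ vanish a.e.\ on $\{w=1\}$, so $\chi=1$ there. We obtain \eqref{eq:hjb} with $v=\int_0^yw$ and $b(t)=\inf\{y:w(t,y)=1\}\in[0,\infty]$.

\textbf{Step 2: bounds on $b$.} We use the following comparison principle for bounded continuous functions $w_1,w_2\ge1$ on $\{y\ge\ell\}$ that are locally in $W^{2,1}_4$. \emph{If $w_1$ solves the second equation in \eqref{eq:hjb}, $(\cG-r)w_2\le0$, and $w_1\le w_2$ on $y=\ell$, then $w_1\le w_2$.} Indeed, stop $Y$ when it reaches $\ell$ or $\{w_1=1\}$. Then $e^{-rs}(w_2-w_1)(s,Y(s))$ is a bounded supermartingale with nonnegative terminal value. Note that any solution can serve as $w_2$.

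Taking $\ell=0$ and $w_2=1+r((K-y)^+)^2$ with $K$ large gives $b\le K$.

Next, $v\ge0$, $v_y\ge1$ and $v_t+\frac12v_{yy}+\mu v_y-rv\le(\theta-w)u\le0$. These inequalities survive mollification, so It\^o's formula gives $v\ge\Va$. Hence $w(t,0)\ge m>1$. Since $|w_y|\le K$, there is $\delta\asymp1$ such that $w\ge1+k$ for $y\le4\delta$. In particular $b\ge4\delta$. On any bounded time interval, and for large $n$, we then have $(\cG^n-r)w^n_y=0$ for $y<4\delta$. From $y\le3\delta$, the process with drift $\mu^n$ reaches $0$ before $4\delta$, and within a unit of time, with probability at least $k$. The Feynman--Kac formula and \eqref{eq:robin} give $-w^n_y\ge k$ for $y\le3\delta$, and this passes to the limit.

\textbf{Step 3: $b$ is Lipschitz.} In the moving coordinate $y-\int_0^t\mu_s\,ds$, the equation for $w$ has constant coefficients. Interior estimates for the heat equation therefore bound $w_{yy}$, and hence $w_t$, by $K$ for $\delta\le y\le3\delta$. For the same reason the translates
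\[
w^\pm(t,y)=w\Big(t+\eps,\ y+\int_t^{t+\eps}\mu_s\,ds\pm K_1\eps\Big)
\]
solve the same equation as $w$. Near $y=2\delta$ we have $|w_t|\le K$ and $w_y\le-k$. So for a large constant $K_1$ and all small $\eps>0$, we have $w^+\le w\le w^-$ on $y=2\delta$. By comparison this holds for all $y\ge2\delta$. Therefore $|b(t+\eps)-b(t)|\le(K_1+\mu+\bar c)\eps$.

\textbf{Step 4: verification.} By \eqref{eq:hjb}, the function $v-\theta\int_0^tu\,ds$ is $C^{1,2}$ in the moving coordinate for $y>0$, and $v$ has linear growth. For any admissible $Z$, It\^o's formula gives
\begin{multline*}
v(0,x)-\sE_x\int_{0-}^\tau e^{-rs}[dZ-\theta u\,ds]\\
=\sE_x\int_0^\tau re^{-rs}(X-b)^+ds+\sE_x\int_{0-}^\tau e^{-rs}(w-1)\,dZ ,
\end{multline*}
where at a jump $w-1$ is integrated over $[X(s),X(s-)]$. The right-hand side is nonnegative. It vanishes exactly when $X\le b$ and nothing is paid out below $b$, which characterizes \eqref{eq:Z}. Other starting times are treated in the same way. This proves (a) and (b).

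\textbf{Step 5: continuity.} Let $(u_n,\theta_n)\to(u,\theta)$. By the uniform bounds, every subsequence of $(w_n,b_n)$ has a further locally uniformly convergent subsequence. The limit satisfies the first equation in \eqref{eq:hjb}, with $w\ge1$ and with $w=1$ above the limiting barrier. Step~4 identifies the limit with the value function, and \eqref{eq:hjb} then identifies the barrier.

If also $x_n\to x$, the reflected paths converge locally uniformly by \eqref{eq:Z}. The bankruptcy times converge a.s., because the unstopped limiting path enters $(-\infty,0)$ immediately after $\tau$. Since $\sP(\tau=t)=0$, the quantities $S(t)$, $H(t)$ and $C=\int_0^\infty e^{-rt}uS\,dt$ converge. The statement for $c\downarrow0$ follows by applying continuity at $u=0$ to time shifts of programs.
\end{proof}

\subsection{Response of the barrier}

We fix $u$ and mark the dependence on $\theta$ by a superscript. For a given barrier let $p(s,t)=\sP_{s,b(s)}(\tau>t)$, with $p=1$ for $s\ge t$. In this subsection $p$ refers to $b^0$.

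\begin{lemma}\label{lm:bar}
For $0<\theta\le k$ we have $0\le w^0-w^\theta\le Kc\theta$ and $0\le b^0-b^\theta\le Kc\theta$. Moreover, the limit
\begin{equation}\label{eq:B}
B(t)=\lim_{\theta\downarrow0}\frac1\theta\int_0^t(b^0-b^\theta)\,ds=\frac1r\int_0^tu(s)\gamma(s)\,ds+O(c)
\end{equation}
exists, where $k\le\gamma\le1$, and $\gamma(s)\to1/m$ as $c\downarrow0$ and $s\to\infty$, uniformly in $u$.
\end{lemma}

\begin{proof}
Let $C^\theta(t,y)$ be the expected discounted loans received from $(t,y)$ onward under the barrier $b^\theta$. Using each firm's optimal policy in the other's problem gives
\begin{equation}\label{eq:env}
\theta C^\theta\le v^0-v^\theta\le\theta C^0 .
\end{equation}
Bankruptcy occurs no later than the passage to zero of a Brownian motion with drift $\mu+\bar c$, so $C^0(t,y)\le Kcy$. Dividing \eqref{eq:env} by $y$ and letting $y\downarrow0$ yields $0\le w^0(t,0)-w^\theta(t,0)\le Kc\theta$. Since $w^0_y\le-k$ near zero, there is $\eps=O(c\theta)$ such that
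\[
w^0(t,y+\eps)\le w^\theta(t,y)\le w^0(t,y)
\]
at $y=0$. The comparison principle extends this to all $y\ge0$, and the first two bounds follow.

Fix $y$ above all the barriers and put $\Delta(t)=v^0(t,y)-v^\theta(t,y)$. Subtracting the two versions of \eqref{eq:hjb} gives
\begin{equation}\label{eq:balance}
r(b^0-b^\theta)=\theta u+\Delta'-r\Delta .
\end{equation}
By \eqref{eq:env} and Lemma~\ref{lm:firm}(c), $\Delta(t)/\theta$ converges boundedly to
\[
C^0(t,y)=\int_t^\infty e^{-r(s-t)}u(s)p(t,s)\,ds\le c/r .
\]
Integrate \eqref{eq:balance} over $[0,t]$ and use Fubini's theorem. The endpoint values of $\Delta/\theta$ and the loans made after $t$ contribute $O(c)$. We obtain \eqref{eq:B} with
\[
\gamma(s)=1-r\int_0^se^{-r\ell}\,p(s-\ell,s)\,d\ell .
\]
Since $b^0\le K$, we have $p(s-\ell,s)\le1-k$ for $\ell\ge1$, and so $k\le\gamma\le1$. As $c\downarrow0$, Lemma~\ref{lm:firm}(c) shows that $p(s-\ell,s)$ tends, uniformly in $s$ and $u$, to the Radner--Shepp probability $\sP_{\ba}(\tau>\ell)$. Thus $\gamma(s)\to\sE_{\ba}e^{-r\tau}$, which equals $1/m$ by \eqref{eq:laplace}.
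\end{proof}

\subsection{Estimates for the surviving firm}

Here $b$ is any of the barriers $b^\theta$. Fix $t$, and let $Q(s,y)=\sP_{s,y}(\tau>t)$ for $0\le y\le b(s)$. Survival probabilities decay exponentially, so we need estimates relative to their size.

\begin{lemma}\label{lm:lin}
The following hold uniformly in $x$, $u$ and $\theta$.
\begin{enumerate}
\item[(a)] For $1\le s\le t$ we have $S(s)\asymp S(s+1)\asymp\sE_x[X(s);\tau>s]$ and $S(s)p(s,t)\asymp S(t)$. Also $(x\wedge1)\,p(2,t)\le KS(t)$ for all $t$.
\item[(b)] For $s\le t$ and $y\ge b(s)/2$ we have $0\le Q_y(s,y)\le Kp(s,t)(b(s)-y)$. For $s\le t-2$ and all $y$ we have $Q_y(s,y)\asymp p(s,t)(b(s)-y)$.
\item[(c)] The expected dividends paid after time $0$ and before bankruptcy have a density $z(s)$. It satisfies $\int_0^2z\,ds\le K(x\wedge1)$, and $z(s)\asymp S(s)$ for $s\ge2$.
\item[(d)] The function $Q_{yy}$ is continuous up to the barrier. As $c\downarrow0$, $s\to\infty$ and $t-s\to\infty$,
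\[
\frac{H(s)}{S(s)}\to\bh,\qquad\frac{z(s)}{S(s)}\to\frac{\pi(\ba)}2,\qquad
-Q_{yy}(s,b(s))\,\frac{S(s)}{S(t)}\to\frac{2\lambda}{\int\varphi\pi\,dy}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: part (a).} By coupling, $Q$ is nondecreasing in $y$. By the Markov property, $p(s,t)$ is then nondecreasing in $s$. From $y$ the firm reaches the barrier before zero with probability at least $ky$, by (F1). Hence
\begin{equation}\label{eq:Qlow}
Q(s,y)\ge ky\,p(s,t).
\end{equation}
Started from the barrier, the reserve stays above a fixed positive level for a unit of time with probability at least $k$. With \eqref{eq:Qlow} this gives $p(s+1,t)\le Kp(s,t)$. For $s\le t-1$, (F1) now gives $Q(s,y)\le Ky\,p(s+1,t)\le Ky\,p(s,t)$. Therefore
\[
S(t)=\sE_x[Q(s,X(s));\tau>s]\asymp p(s,t)\,\sE_x[X(s);\tau>s],\qquad t\ge s+1 .
\]
Taking $t=s+1$ and $t=s+2$ shows that $S(s+1)\asymp\sE_x[X(s);\tau>s]\asymp S(s+2)$ for all $s\ge0$. The first two claims follow, since $p(s,t)\asymp1$ when $t-s\le1$. The last claim follows from \eqref{eq:Qlow} at $s=0$.

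\textbf{Step 2: equations and upper bounds.} Let $U(s,y)=\sP_x(X(s)>y,\ \tau>s)$, so that $\rho=-U_y$ is the density of the surviving firm's reserve. On $0<y<b(s)$, Kolmogorov's equations read
\begin{align*}
Q_s+\tfrac12Q_{yy}+\mu_sQ_y&=0, & Q(s,0)&=0, & Q_y(s,b(s))&=0,\\
-U_s+\tfrac12U_{yy}-\mu_sU_y&=0, & U_y(s,0)&=0, & U(s,b(s))&=0 .
\end{align*}
Integrating the second in $y$ shows that $\sE_x[X(s);\tau>s]$ has derivative $\mu_sS(s)-\frac12\rho(s,b(s))$. Comparison with \eqref{eq:X} gives $z(s)=\frac12\rho(s,b(s))$. Also $\int_0^2z\,ds\le e^{2r}V^*(x\wedge b(0))\le K(x\wedge1)$.

Because $b$ is Lipschitz, the change of variable $y\mapsto y/b(s)$ brings both equations into the form (F2). By Step~1, $Q\le Kp(s,t)$ on the time interval $[s,s+1]$, and $U\le KS(s)$ on $[s-1,s]$ if $s\ge2$. We obtain uniform local H\"older bounds, up to both sides, on $Q_y/p(s,t)$ for $s\le t-1$ and on $\rho/S(s)$ for $s\ge2$.

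Away from $y=0$, the function $Q$ remains a solution when extended by $1$ beyond time $t$, so there the bound on $Q_y$ holds for all $s\le t$. The coefficients do not depend on $y$, so $Q_y$ solves the same equation as $Q$, and it vanishes on the barrier. A second use of (F2) gives a uniform local H\"older bound on $Q_{yy}/p(s,t)$ for $y\ge b(s)/2$ and $s\le t$. This proves the upper bounds in (b) and (c).

\textbf{Step 3: lower bounds.} The process $b-Y$ is a Brownian motion with bounded drift. By (F1), $Y$ started from $(s,y)$ reaches zero before the barrier, and within a unit of time, with probability at least $k(b(s)-y)$. By \eqref{eq:Qlow}, $Q_y(s',0)\ge kp(s,t)$ for $s\le s'<t$. Since $Q_y\ge0$, the Feynman--Kac formula gives the lower bound in (b).

Apply the same argument to $U$ in reversed time, using $U(s',0)=S(s')\ge S(s)$ for $s'\le s$. It gives $U(s,y)\ge kS(s)(b(s)-y)$ for $s\ge2$, and so $z(s)\ge kS(s)$.

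\textbf{Step 4: part (d).} Take any sequence of data along which $c\to0$, $s\to\infty$ and $t-s\to\infty$. By Lemma~\ref{lm:firm}(c), $b\to\ba$ and $w\to\Va'$. By Steps~1 and~2, along a subsequence,
\[
\frac{Q(s+\ell,y)}{p(s,t)}\to\tilde Q(\ell,y)\quad(\ell\ge0),\qquad
\frac{\rho(s-\ell,y)}{S(s)}\to\tilde\rho(\ell,y)\quad(\ell\ge0).
\]
In the straightened coordinate the convergence is locally uniform up to the sides. It extends to $Q_y$, and to $Q_{yy}$ near the barrier. The limits are nonnegative and solve the Kolmogorov equations for drift $\mu$ and barrier $\ba$, the forward one in reversed time.

Let $(\lambda_j,\varphi_j)_{j\ge1}$ be the eigenpairs of \eqref{eq:eig}, with $\varphi_1=\varphi$. The $\varphi_j$ form a complete orthogonal system for the weight $e^{2\mu y}$. Let $a_j(\ell)$ denote either $\int\tilde Q\varphi_je^{2\mu y}dy$ or $\int\tilde\rho\varphi_j\,dy$. In both cases $a_j(\ell)=a_j(0)e^{\lambda_j\ell}$. Since $|\varphi_j|\le K_j\varphi$ for some $K_j$, nonnegativity gives $|a_j(\ell)|\le K_ja_1(\ell)$. Letting $\ell\to\infty$ forces $a_j=0$ for $j\ge2$.

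Hence $\tilde Q(0,\cdot)=\varphi$ and $\tilde\rho(0,\cdot)=\pi$, which gives the first two limits. For the third, $Q_{yy}(s,b(s))/p(s,t)\to\varphi''(\ba)=-2\lambda$, while $S(t)=\int Q(s,y)\rho(s,y)\,dy$ gives $S(t)/(S(s)p(s,t))\to\int\varphi\pi\,dy$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:marg}}\label{sec:marg}

The barrier is not monotone in the program, but it is monotone in $\theta$. We therefore express the effect of the program on the cost through the effect of $\theta$ on the value of the program.

\textbf{Step 1: exchange of derivatives.} Let $v_\alpha$ and $w_\alpha$ correspond to $(u_\alpha,\theta)$, and put $F^\theta(\alpha)=v_\alpha(0,x)$. Apply It\^o's formula to $v_\alpha$ along the optimal path for $u_{\alpha'}$. By \eqref{eq:hjb} and $w_\alpha\ge1$,
\[
F^\theta(\alpha')-F^\theta(\alpha)\le(\alpha'-\alpha)\,\sE_x\int_0^\tau e^{-rt}\eta(t)\,[w_\alpha(t,X(t))-\theta]\,dt ,
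\]
where $X$ and $\tau$ belong to $u_{\alpha'}$. Exchanging $\alpha$ and $\alpha'$, and using the convergence in Step~5 of the proof of Lemma~\ref{lm:firm}, we find
\[
\partial_\alpha F^\theta=\int_0^\infty e^{-rt}\eta\,(H^\theta-\theta S^\theta)\,dt ,
\]
with $H^\theta$ and $S^\theta$ evaluated at $u_\alpha$. By \eqref{eq:env}, $J(x;u_\alpha)$ is the limit of $F^0-\beta(F^0-F^\theta)/\theta$ as $\theta\downarrow0$. Hence
\begin{equation}\label{eq:slutsky}
J(x;u_1)-J(x;u_0)=\lim_{\theta\downarrow0}\int_0^1\!\!\int_0^\infty e^{-rt}\eta\Big[H^0-\beta S^\theta-\beta\,\frac{H^0-H^\theta}{\theta}\Big]dt\,d\alpha .
\end{equation}

We shall show that $|H^0-H^\theta|\le K\theta(1+t)$. We shall also show that, for each $t$ and each program, every limit point of $(H^0-H^\theta)/(\theta S^0)$ obeys the bounds claimed for $R$. This suffices. Along a sequence $\theta\downarrow0$, the function $(H^0-H^\theta)/(\theta(1+t))$ has a weak$^*$ limit in $L^\infty(dt\,d\alpha)$, which by Fatou's lemma lies a.e.\ between its pointwise lower and upper limits. Writing that limit as $RS^0/(1+t)$, and modifying $R$ on a null set, turns \eqref{eq:slutsky} into \eqref{eq:marg}. The claims about $h=H^0/S^0$ are contained in Lemmas~\ref{lm:firm}(a) and~\ref{lm:lin}(d).

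\textbf{Step 2: reduction to survival probabilities.} Fix a program and $t>0$, write $S=S^0$, and let $\theta\le k$. Drive both firms by the same $W$. By \eqref{eq:Z} and Lemma~\ref{lm:bar}, we have $0\le X^0-X^\theta\le Kc\theta$ and $\tau^\theta\le\tau^0$. Since $|w_y|\le K$ and $|w^0-w^\theta|\le Kc\theta$,
\begin{equation}\label{eq:HS}
H^0(t)-H^\theta(t)=\sE_x\big[w^0(t,X^0(t));\ \tau^\theta\le t<\tau^0\big]+O(c\theta S(t)).
\end{equation}
The event in \eqref{eq:HS} has probability $S(t)-S^\theta(t)$.

Let $Q$ and $p$ belong to the barrier $b^0$. Since $X^\theta\le b^0$, It\^o's formula applies to $Q(s,X^\theta(s))$ and gives
\begin{equation}\label{eq:SS}
S(t)-S^\theta(t)=\int_0^t\Phi^\theta(s)\,ds+O(\theta^2),\qquad \Phi^\theta(s)=Q_y(s,b^\theta(s))\,z^\theta(s).
\end{equation}
The error term is $Q(0,x\wedge b^0(0))-Q(0,x\wedge b^\theta(0))$, estimated by Lemma~\ref{lm:lin}(b). From Lemma~\ref{lm:bar}, Lemma~\ref{lm:lin}(a)--(c) and $S^\theta\le S$, we get $\Phi^\theta\ge0$ and
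\begin{equation}\label{eq:ends}
\int_0^{2\wedge t}\Phi^\theta\,ds\le Kc\theta S(t),\qquad \Phi^\theta(s)\le Kc\theta S(t)\quad(2\le s\le t).
\end{equation}
Thus $S-S^\theta$ and $|H^0-H^\theta|$ are at most $K\theta(1+t)$. In particular $S^\theta/S\to1$ uniformly on $[0,t]$.

\textbf{Step 3: part (i).} For $2\le s\le t-2$ and all small $\theta$, Lemma~\ref{lm:lin} gives
\[
\Phi^\theta(s)\asymp p(s,t)\,S^\theta(s)\,(b^0-b^\theta)(s)\asymp S(t)\,(b^0-b^\theta)(s).
\]
Combine this with \eqref{eq:SS}, \eqref{eq:ends} and $b^0-b^\theta\le Kc\theta$. Every limit point of $(S(t)-S^\theta(t))/(\theta S(t))$ lies between $kB(t)-Kc$ and $K(B(t)+c)$. By \eqref{eq:B}, it lies between $kA-Kc$ and $K(A+c)$. Since $1\le w^0\le K$, part (i) follows from \eqref{eq:HS}.

\textbf{Step 4: part (ii).} Let $0<\eps<1$. Choose $L\ge2$ and $c_0$ so that the limits in Lemmas~\ref{lm:bar} and~\ref{lm:lin}(d) hold to within $\eps$ whenever $c\le c_0$, $s\ge L$ and $t-s\ge L$. Let $t\ge t_0=2L$. As $\theta\downarrow0$,
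\[
Q_y(s,b^\theta(s))=\big(-Q_{yy}(s,b^0(s))+o(1)\big)(b^0-b^\theta)(s)
\]
uniformly on $[L,t-L]$. The product of the last two limits in Lemma~\ref{lm:lin}(d) is $\kappa$. So, on that interval and for small $\theta$,
\[
\Phi^\theta(s)=(\kappa+O(\eps))\,S(t)\,(b^0-b^\theta)(s).
\]
We bound the rest of the integral in \eqref{eq:SS} by \eqref{eq:ends}, and use \eqref{eq:B}. Every limit point of $(S(t)-S^\theta(t))/(\theta S(t))$ then equals
\begin{equation}\label{eq:sharp}
(\kappa+O(\eps))B(t)+O_L(c)=\Big(\frac{\kappa}{rm}+O(\eps)\Big)A+O_L(c).
\end{equation}

It remains to evaluate the factor $w^0$ in \eqref{eq:HS}. On $\{\tau^\theta\le t-L,\ \tau^\theta<\tau^0\}$, restart $X^0$ at time $\tau^\theta$. By the strong Markov property and Lemma~\ref{lm:lin}(d) for the shifted program, the conditional mean of $w^0(t,X^0(t))$ given survival is within $\eps$ of $\bh$. For the remaining event, It\^o's formula on $[t-L,t]$ gives
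\begin{multline*}
\sP_x(t-L<\tau^\theta\le t<\tau^0)=\int_{t-L}^t\Phi^\theta\,ds\\
+\sE_x\big[Q(t-L,X^0(t-L))-Q(t-L,X^\theta(t-L));\ \tau^\theta>t-L\big].
\end{multline*}
This is $O_L(c\theta S(t))$, by \eqref{eq:ends} and Lemma~\ref{lm:lin}(a),(b). Therefore
\[
H^0(t)-H^\theta(t)=(\bh+O(\eps))\big(S(t)-S^\theta(t)\big)+O_L(c\theta S(t)).
\]
With \eqref{eq:sharp}, every limit point of $(H^0-H^\theta)/(\theta S)$ equals
\[
\Big(\frac{\kappa\bh}{rm}+O(\eps)\Big)A+O_L(c).
\]
Finally reduce $c_0$ so that the last term is at most $\eps$. Since $\eps$ was arbitrary, this proves part (ii). \qed

\begin{thebibliography}{99}

\bibitem[Asmussen and Taksar(1997)]{at}
Asmussen, S., Taksar, M. (1997). Controlled diffusion models for optimal dividend pay-out. \emph{Insurance: Mathematics and Economics}, 20, 1--15.

\bibitem[Chamley(1986)]{ch}
Chamley, C. (1986). Optimal taxation of capital income in general equilibrium with infinite lives. \emph{Econometrica}, 54, 607--622.

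\bibitem[De Angelis and Ekstr\"om(2017)]{de}
De Angelis, T., Ekstr\"om, E. (2017). The dividend problem with a finite horizon. \emph{Annals of Applied Probability}, 27, 3525--3546.

\bibitem[De Angelis and Stabile(2019)]{ds}
De Angelis, T., Stabile, G. (2019). On Lipschitz continuous optimal stopping boundaries. \emph{SIAM Journal on Control and Optimization}, 57, 402--436.

\bibitem[Dutta and Radner(1999)]{dr}
Dutta, P.~K., Radner, R. (1999). Profit maximization and the market selection hypothesis. \emph{Review of Economic Studies}, 66, 769--798.

\bibitem[Ernst et~al.(2022)]{eisz}
Ernst, P.~A., Imerman, M.~B., Shepp, L., Zhou, Q. (2022). Fiscal stimulus as an optimal control problem. \emph{Stochastic Processes and their Applications}, 150. arXiv:1410.6084.

\bibitem[Friedman(1982)]{fr}
Friedman, A. (1982). \emph{Variational Principles and Free-Boundary Problems}. Wiley.

\bibitem[Grandits(2013)]{gr}
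Grandits, P. (2013). Optimal consumption in a Brownian model with absorption and finite time horizon. \emph{Applied Mathematics and Optimization}, 67, 197--241.

\bibitem[Itskhoki and Moll(2019)]{im}
Itskhoki, O., Moll, B. (2019). Optimal development policies with financial frictions. \emph{Econometrica}, 87, 139--173.

\bibitem[Jeanblanc-Picqu\'e and Shiryaev(1995)]{js}
Jeanblanc-Picqu\'e, M., Shiryaev, A.~N. (1995). Optimization of the flow of dividends. \emph{Russian Mathematical Surveys}, 50, 257--277.

\bibitem[Judd(1985)]{ju}
Judd, K.~L. (1985). Redistributive taxation in a simple perfect foresight model. \emph{Journal of Public Economics}, 28, 59--83.

\bibitem[Krylov(1980)]{kr}
Krylov, N.~V. (1980). \emph{Controlled Diffusion Processes}. Springer.

\bibitem[Ladyzhenskaya et~al.(1968)]{lsu}
Ladyzhenskaya, O.~A., Solonnikov, V.~A., Ural'tseva, N.~N. (1968). \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society.

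\bibitem[L{\o}kka and Zervos(2008)]{lz}
L{\o}kka, A., Zervos, M. (2008). Optimal dividend and issuance of equity policies in the presence of proportional costs. \emph{Insurance: Mathematics and Economics}, 42, 954--961.

\bibitem[Radner and Shepp(1996)]{rs}
Radner, R., Shepp, L. (1996). Risk vs.\ profit potential: a model for corporate strategy. \emph{Journal of Economic Dynamics and Control}, 20, 1373--1393.

\bibitem[Ricks and Kay(2025)]{rk}
Ricks, M.~D., Kay, O. (2025). Time-limited subsidies: optimal taxation with implications for renewable energy subsidies. Federal Reserve Bank of Dallas Working Paper 2530.

\bibitem[Sadana and Zaccour(2024)]{sz}
Sadana, U., Zaccour, G. (2024). Subsidizing a new technology: an impulse Stackelberg game approach. arXiv:2407.05393.

\bibitem[Shavell and Weiss(1979)]{shw}
Shavell, S., Weiss, L. (1979). The optimal payment of unemployment insurance benefits over time. \emph{Journal of Political Economy}, 87, 1347--1362.

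\bibitem[Straub and Werning(2020)]{sw}
Straub, L., Werning, I. (2020). Positive long-run capital taxation: Chamley--Judd revisited. \emph{American Economic Review}, 110, 86--119.

\bibitem[Xu et~al.(2026)]{xxz}
Xu, R., Xu, Z.~Q., Zhang, X. (2026). Optimal dividends and proactive capital injection over a finite horizon. arXiv:2610.29085.

\end{thebibliography}

\end{document}
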